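# No Spurious Local Maxima of the Orthonormal Adaptive ICA Function When a Small Fraction of the Sources Is Non-Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matsuda and Yamaguchi proved that their adaptive ICA function (AIF) extracts the sources in descending order of non-Gaussianity, provided that a nonconvex function is maximized globally at every step. We show that one local maximization followed by sorting suffices when there are enough Gaussian sources. Suppose that K of the N sources have nonzero kurtosis, and that N ≥ CK for a large absolute constant C, or N > K(K+1)/2. Under the orthonormality constraint, every local maximum of the AIF is then global and separates all K sources, and every other stationary point has a direction of positive curvature. The kurtoses may have any signs and any values above −2. The same holds for Comon's sum of squared kurtoses, and appending noise channels makes the condition true for any mixture. We also show that the global maxima of the AIF separate the sources without any constraint. All results concern exact expectations.

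**Index Terms**—Blind source separation, independent component analysis (ICA), kurtosis, local maxima, strict saddle property.

## I. INTRODUCTION

Independent component analysis (ICA) seeks to recover a vector s of N independent sources from

$$x=As, \tag{1}$$

where A is an unknown invertible real matrix. We assume throughout that each source $s_k$ has mean 0, variance 1, and finite kurtosis $\kappa_k=E(s_k^4)-3>-2$. As in [1], a source is called Gaussian if its kurtosis vanishes. The non-Gaussian sources are numbered $1,\dots,K$.

Matsuda and Yamaguchi [1] introduced the adaptive ICA function (AIF), which treats both signs of the kurtosis by one smooth formula. It leads to the criterion

$$\Upsilon(\kappa)=\kappa-2\log\frac{\kappa+2}{2}. \tag{2}$$

Their main result [1, Theorem 3] says that the non-Gaussian sources appear in descending order of $\Upsilon(\kappa_k)$ if the terms of the AIF are maximized one after another under Gram–Schmidt orthonormalization. Each maximization must be global, and their algorithms use many random restarts for this purpose [1], [2]. They also prove that the true solution is a local maximum of the whole AIF under a normalization constraint, if at most one source is Gaussian [1, Theorem 2]. Neither theorem excludes local maxima that fail to separate.

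In this paper, we exclude such maxima for the orthonormal AIF when $N\ge CK$ or $N>K(K+1)/2$ (Theorem 1). The constant C does not depend on the kurtoses. Under either condition, gradient flow from almost any single starting point yields the sources, their number, and their order. Two further results complement this one. For kurtoses in a fixed range, a number of Gaussian sources independent of K allows every nonseparating point to be improved by a small rotation (Theorem 2). For any K, the true solution is a global maximum of the unconstrained AIF (Theorem 3).

Section II reviews earlier work. Section III states the theorems, Section IV gives their algorithmic consequence, and Section V concludes. The proofs are in the appendices.

## II. RELATED WORKS

### A. Global Maxima and Ordering

Comon [3] proved that the global maxima of the sum of squared kurtoses separate the sources. Virta, Nordhausen, and Oja [4] studied this criterion with several Gaussian sources. Zarzoso, Comon, and Phlypo [5] fixed the order of the outputs by using prior information on the kurtoses, which [1] does not need. These results concern global maxima.

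### B. Local Maxima

For one output at a time, Delfosse and Loubaton [6] showed that local maximization extracts a source, although not in a prescribed order. Joint maximization is harder to analyze because the outputs constrain each other.

Ge et al. [7] proved a strict saddle property for a different objective, built from cross terms of an orthogonally decomposable tensor. Zhai et al. [8] conjectured that $\sum b_{ik}^4$ has no spurious local maxima on the orthogonal group. This was proved by Boumal [9] and by Jin [10], whose results are the closest to ours. Their function corresponds to equal positive kurtoses and constant weights. Local maxima with both signs have been studied under the name of one-bit matching [11], [12], where the signs of the weights are prescribed in advance.

In the AIF, the weights vary with the outputs and may vanish or change sign. We know of no published counterpart of Theorem 1 for the AIF or for Comon's function.

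### C. Origin of the Techniques

The rotation used in (15) below, and the case distinction at 1/3, come from Jin [10]. He applies the rotation at one largest entry and discards a nonnegative remainder. With both signs this remainder can be negative, so we sum over entries and estimate it. The count K(K+1)/2 is the usual rank-reduction count of semidefinite programming [13]. Using a spare direction to bound a Lagrange multiplier is also familiar from that field [14].

## III. OBJECTIVE FUNCTION

### A. Formulation

Let $y=Wx$. After its adaptive parameters are optimized, the AIF is [1, (22)]

$$\Phi(W)=-\sum_i\log E\big((y_i^2-1)^2\big)+2(N+1)\log|\det W|-\sum_{i<j}E(y_i^2y_j^2). \tag{3}$$

The orthonormality constraint $E(yy^T)=I$ means that $B=WA=(b_{ik})$ lies in the orthogonal group O(N). The kurtosis of $y_i$ is then $z_i=\sum_k\kappa_kb_{ik}^4$. By [1, (23)–(25)], $2\Phi$ differs only by a constant from

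$$F(B)=\sum_{i=1}^N h(z_i) \tag{4}$$

with $h=\Upsilon$. The choice $h(z)=z^2/2$ gives Comon's function.

We call $B\in O(N)$ *separating* if each of its first K columns contains an entry ±1. In that case K outputs equal the non-Gaussian sources up to sign, and the other outputs contain none of them. A *second-order point* is a stationary point of F on O(N) with negative semidefinite Hessian.

### B. Mathematical Properties

*1) Local Maxima Under the Orthonormality Constraint:* The following is our main result.

**Theorem 1:** There is an absolute constant C with the following property. Let $h=\Upsilon$ or $h(z)=z^2/2$, and suppose that

$$N\ge CK\qquad\text{or}\qquad N>K(K+1)/2. \tag{5}$$

Then the following are equivalent for $B\in O(N)$:

1. B is a second-order point of F.
2. B is a local maximum of F.
3. B is a global maximum of F.
4. B is separating.

Appendix B bounds the failure of separation by a quantity β formed from the Lagrange multiplier. Appendix C shows that under (5), β is too small to sustain any failure.

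Our constant C is very large, and we have not optimized it. The second condition in (5) is the useful one for small K. It covers, for example, the dimensions K = 8 and N = 40 used in [1].

*2) A Bounded Number of Gaussian Sources:* If rotations of a fixed small size are allowed, the number of Gaussian sources need not grow with K. A *plane rotation* rotates an arbitrary two-dimensional subspace and fixes its orthogonal complement.

**Theorem 2:** Let h be as in Theorem 1 and let $0<\varepsilon,\rho<1$. Suppose that $\varepsilon\le|\kappa_k|\le1/\varepsilon$ and $\kappa_k\ge-2+\varepsilon$ for $k\le K$. There is a constant $C_\varepsilon$, depending only on ε, such that the following holds if $N-K\ge C_\varepsilon\rho^{-32}$. At every nonseparating $B\in O(N)$, some plane rotation through an angle at most ρ increases F.

The proof is in Appendix D.

*3) Global Maxima Without Constraints:* The last result concerns (3) itself.

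**Theorem 3:** For any K and N, an invertible W maximizes Φ among all invertible matrices if and only if WA is orthogonal and separating.

The proof is in Appendix E. Compared with [1, Theorem 2], the maximum is global and any number of Gaussian sources is allowed. The normalization constraint, described as necessary in [1], can in fact be dropped.

## IV. ALGORITHM

Theorem 1 justifies the following procedure.

1. *Preparation:* Whiten x. If (5) is not known to hold, append independent standard Gaussian channels until it holds with the original number of channels in place of K.
2. *Ascent:* Follow the gradient flow of the AIF on the orthogonal group from one random W to its limit.
3. *Ordering:* Discard the outputs with zero kurtosis and sort the rest by $\Upsilon(z_i)$.

**Corollary 4:** With exact expectations, for almost every initial W, the procedure returns exactly the K non-Gaussian sources, up to sign, in descending order of $\Upsilon(\kappa_k)$.

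*Proof:* Appending channels preserves the model and K. Since F is real analytic on a compact manifold, every gradient trajectory converges to a stationary point [15]. The time-one map of the flow is a diffeomorphism. By Theorem 1, its derivative has an eigenvalue greater than 1 at each nonseparating stationary point. For a $C^1$ map with everywhere invertible derivative, the initial points converging to such fixed points form a null set [16]. The limit is therefore almost surely separating. □

## V. CONCLUSION

Under (5), the successive global maximizations of [1] can be replaced by one local maximization and a sort, whatever the signs and magnitudes of the kurtoses. We have not settled whether the AIF has spurious local maxima when both signs occur and (5) fails. Finite-sample guarantees and rates of convergence are also left open.

## APPENDIX A
## NOTATION AND SECOND-ORDER CONDITIONS

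We write $f\lesssim f'$ if f is at most an absolute constant times $f'$. For $h=z^2/2$, we rescale the numbers $\kappa_k$ so that $|\kappa_k|\le1$. This only multiplies F by a positive constant.

Let $b_i$ be row i of B, written as a column vector. Put

$$p_{ik}=b_{ik}^2,\qquad d_i=1-\max_kp_{ik},\qquad \omega_i=h'(z_i),\qquad m_{ik}=\omega_i\kappa_kp_{ik},$$

and $M_i=\operatorname{diag}(m_{i1},\dots,m_{iN})$.

An entry (i,k) is *large* if $p_{ik}>1/2$ and *small* otherwise. Each row and each column has at most one large entry. The sum of $p_{ik}$ over the small entries of row i is at most $2d_i$.

Let $\sigma_i=1$ if $z_i\ge0$ and $\sigma_i=-1$ otherwise. An entry is *opposed* if $\sigma_i\kappa_k<0$. Only opposed entries can have $m_{ik}<0$. Let $n_i$ be $b_i$ with all its unopposed entries set to zero. Define

$$Z_i=\sum_k|\kappa_k|p_{ik}^2,\qquad Z_i'=\sum_{k:\,(i,k)\text{ small}}|\kappa_k|p_{ik}^2,\qquad v_i=\sum_{k:\,(i,k)\text{ opposed}}|\kappa_k|p_{ik}^2,$$

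and $\zeta_i=Z_i'+v_i$. The number $v_i$ is the smaller of the magnitudes of the positive and negative contributions to $z_i$. Hence $Z_i=|z_i|+2v_i$ and $v_i\le2$.

Both choices of h satisfy

$$\begin{gathered}\omega_iz_i\ge0,\qquad |\omega_i|\ge\tfrac13\min(1,|z_i|),\qquad |\omega_i|d_i\le1,\\ |\omega_i|\le2|z_i|\ \text{ if } z_i\ge-\tfrac32,\qquad h''(z_i)\ge\tfrac18\ \text{ if } z_i\le2.\end{gathered} \tag{6}$$

For Υ, these follow from $\Upsilon'(z)=z/(z+2)$, $\Upsilon''(z)=2/(z+2)^2$, and $z_i+2\ge2d_i$.

We use two more elementary facts. First, Cauchy–Schwarz gives, for every vector u,

$$u^TM_ju\ge-|\omega_j|\sqrt{v_j}\,\Big(\sum_l|\kappa_l|u_l^4\Big)^{1/2}. \tag{7}$$

Second, if D is a coordinate projection and $Q=BDB^T$, then

$$\sum_{i\ne j}Q_{ij}^2=Q_{jj}(1-Q_{jj})\le d_j, \tag{8}$$

because one of the two factors is at most $d_j$. Let $D_+$ and $D_-$ project onto the coordinates with positive and negative kurtosis. Put $\Pi=B(D_++D_-)B^T$, a projection of rank K.

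Now suppose that B is stationary and that F has nonpositive second derivative along every plane rotation. Let $G=(\omega_i\kappa_kb_{ik}^3)$ and $T=B^TG$. Stationarity means that T is symmetric. Thus

$$Tb_i=M_ib_i,\qquad T_{kk}=\sum_jm_{jk}p_{jk},\qquad Te_k=0\ \ (k>K). \tag{9}$$

Take a unit vector a and a vector $u\perp a$, and set $\Omega=au^T-ua^T$. Along $Be^{t\Omega}$, row j has initial velocity $\xi_j=(b_j^Ta)u-(b_j^Tu)a$. Also $\Omega^2=-|u|^2aa^T-uu^T$. Differentiating twice and dividing by 4 gives

$$3\sum_j\xi_j^TM_j\xi_j+4\sum_jh''(z_j)\Big(\sum_l\kappa_lb_{jl}^3\xi_{jl}\Big)^2\le|u|^2a^TTa+u^TTu. \tag{10}$$

Two special cases are needed. Taking $a=b_i$ gives, for $u\perp b_i$,

$$3u^TM_iu+3\sum_{j\ne i}(b_j^Tu)^2\,b_i^TM_jb_i+4h''(z_i)\Big(\sum_l\kappa_lb_{il}^3u_l\Big)^2\le|u|^2\omega_iz_i+u^TTu. \tag{11}$$

If q is a unit vector with $\Pi q=0$, then $a=B^Tq$ is supported on the Gaussian coordinates. For u supported on the first K coordinates, we obtain

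$$u^TTu\ge3\sum_jq_j^2\,u^TM_ju. \tag{12}$$

## APPENDIX B
## A BOUND ON THE FAILURE OF SEPARATION

We keep the assumptions on B made in Appendix A. Condition (5) is not used here. Define

$$S=\sum_{\text{small}}|m_{ik}|p_{ik}+\sum_{\text{large}}|m_{ik}|(1-p_{ik})^2,$$

$$X=\sum_i\omega_i^2d_i^2,\qquad U=\sum_i|\omega_i|v_i,\qquad V=\sum_iv_i^2,\qquad \Delta=S+X+U+V.$$

If Δ = 0, then B is separating. Indeed, V = 0 gives $Z_i=|z_i|$, so a row with $z_i=0$ vanishes in the first K columns. A row with $z_i\ne0$ has $\omega_i\ne0$, and S = 0 forces it to be $\pm e_k$ for some $k\le K$. Since the columns have unit length, every $k\le K$ occurs.

We first note that

$$\sum_i\min(\zeta_i,\zeta_i^2)\lesssim\Delta. \tag{13}$$

If $Z_i'\le4v_i$, then $\zeta_i^2\le25v_i^2$. Otherwise $\zeta_i\le\frac54Z_i'$ and $|z_i|\ge Z_i'/2$, so (6) gives $\min(\zeta_i,\zeta_i^2)\lesssim|\omega_i|Z_i'$. These last terms sum to at most S, which proves (13).

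**Lemma 5:** Let $\Gamma_{ij}\ge0$ satisfy $\sum_j\Gamma_{ij}\le\tau$ and $\sum_i\Gamma_{ij}\le2d_j$, where $0<\tau\le1$. Then

$$\sum_{i,j}\Gamma_{ij}|\omega_j|\sqrt{v_j\zeta_i}\lesssim\tau^{1/4}\sqrt{U\Delta}. \tag{14}$$

*Proof:* By Cauchy–Schwarz in j and then in i, the square of the left side is at most

$$U\sum_j|\omega_j|\Big(\sum_i\Gamma_{ij}\sqrt{\zeta_i}\Big)^2\le2U\sum_{i,j}\Gamma_{ij}|\omega_j|d_j\zeta_i.$$

Moreover,

$$|\omega_j|d_j\zeta_i\le\tau^{1/2}\omega_j^2d_j^2+\tau^{-1/2}\min(\zeta_i,\zeta_i^2).$$

This follows from the arithmetic–geometric mean inequality if $\zeta_i\le1$, and from $|\omega_j|d_j\le1$ otherwise. Sum it against Γ and use (13). □

**Lemma 6:** $S+X\lesssim\sqrt{U\Delta}$.

*Proof:* Fix (i,k), and write $p=p_{ik}$ and $m=m_{ik}$. Let

$$\lambda=\sum_{l\ne k}m_{il}p_{il}+\sum_{j\ne i}m_{jk}p_{jk},$$

and let $L_{ik}$ be the same sum with absolute values. Let $U_{ik}$ be the sum of $|m_{jl}|p_{jl}$ over the opposed entries (j,l) lying in row i or column k. Then $L_{ik}-2U_{ik}\le\lambda\le L_{ik}$ and $\lambda\ge-U_{ik}$.

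Apply (11) with $u=e_k-b_{ik}b_i$. By (9), its right side equals λ. Its first two terms add up to

$$3m(1-p)^2+3p\lambda+3\sum_{j\ne i}p_{jk}\sum_{l\ne k}m_{jl}p_{il}.$$

Hence (7) gives

$$3m(1-p)^2+(3p-1)\lambda+4h''(z_i)\,p\,(z_i-\kappa_kp)^2\le3r_{ik}, \tag{15}$$

where

$$r_{ik}=\sum_{j\ne i}p_{jk}|\omega_j|\sqrt{v_j\,(Z_i-|\kappa_k|p^2)}.$$

Split $S=S_1+S_2+S_3$. Here $S_1$ comes from the large entries, and $S_2$ from the small entries that share a row or column with a large entry. The remaining entries, called *free*, give $S_3$.

*Large entries.* For $p>1/2$, (15) implies

$$3|m|(1-p)^2+\tfrac12L_{ik}+4h''(z_i)\,p\,(z_i-\kappa_kp)^2\le10U_{ik}+3r_{ik}. \tag{16}$$

Here we used $|m|(1-p)^2\le|m|p\le U_{ik}$ when $m<0$. Large entries occupy distinct rows and columns, so their $U_{ik}$ sum to at most 2U.

For each large (i,k), put $\Gamma_{ij}=p_{jk}$ for $j\ne i$, and let all other elements of Γ be zero. These entries (j,k) are small, so Lemma 5 applies with τ = 1. Since $Z_i-|\kappa_k|p^2=Z_i'\le\zeta_i$ and $U\le\Delta$, the right sides of (16) have sum $\lesssim\sqrt{U\Delta}$. In particular, $S_1+S_2\lesssim\sqrt{U\Delta}$.

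*Free entries.* For $p\le1/2$, divide (15) by $(1-p)^2\ge1/4$. If $p\le1/3$, use $\lambda\le L_{ik}$ and $1-3p\le(1-p)^2$. Otherwise use $\lambda\ge-U_{ik}$. In both cases,

$$3m_{ik}\le L_{ik}+2U_{ik}+12r_{ik}.$$

Multiply by $p_{ik}$ and sum over the free entries. Their rows and columns contain only small entries, and $(p_{ik})$ is doubly stochastic. Therefore

$$3S_3-6U\le2(S_2+S_3)+4U+12\sum_{\text{free}}p_{ik}r_{ik}.$$

A row containing a free entry has $Z_i=Z_i'$. The matrix $\Gamma_{ij}=\sum_{k:\,(i,k)\text{ free}}p_{ik}p_{jk}$ has row sums at most 1 and column sums at most $2d_j$. Lemma 5 thus bounds the last sum, and $S_3\lesssim\sqrt{U\Delta}$.

*The term X.* If $z_i\ge-3/2$, then $\omega_i^2d_i^2\le2|\omega_i|Z_id_i^2$. This is at most twice the contribution of row i to S.

If $z_i<-3/2$, then $h=\Upsilon$, and row i has an entry (i,k) with $p=1-d_i>3/4$. The bound $z_i\ge\kappa_kp^2-2d_i^2$ gives $\kappa_kp\le\kappa_kp^2<-11/8$, and then

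$$z_i-\kappa_kp\ge d_i(-\kappa_kp-2d_i)\ge\tfrac78d_i.$$

Since $h''(z_i)\ge\omega_i^2/2$, the third term of (16) is at least $\omega_i^2d_i^2$. The sum of (16) over the large entries therefore bounds these rows too. □

**Lemma 7:** Let $\beta=\sum_i\max(0,-n_i^TTn_i)$. Then $\Delta\lesssim\beta$.

*Proof:* Write $U_i=|\omega_i|v_i$. The vector $n_i$ is either $D_+b_i$ or $D_-b_i$. In both cases, (9) and the symmetry of T give

$$-U_i=n_i^TTb_i=n_i^TTn_i+b_i^TD_+TD_-b_i.$$

The last terms sum over i to $\operatorname{tr}(D_+TD_-)=0$. Hence

$$U+\sum_i\max(0,n_i^TTn_i)=\beta. \tag{17}$$

It remains to bound V. If $|z_i|\ge v_i$, then (6) and $v_i\le2$ give $v_i^2\le6U_i$.

Suppose that $|z_i|<v_i$. Then $Z_i\le3v_i\le3\zeta_i$ and $h''(z_i)\ge1/8$. Put $\nu=|n_i|^2$ and $u=n_i-\nu b_i$, so that $u\perp b_i$. We have

$$\Big|\sum_l\kappa_lb_{il}^3u_l\Big|=(1-\nu)v_i+\nu(Z_i-v_i)\ge v_i.$$

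Also $|u^TM_iu|\le3U_i$, $|u|^2\omega_iz_i\le U_i$, and

$$u^TTu=n_i^TTn_i+2\nu U_i+\nu^2\omega_iz_i\le n_i^TTn_i+3U_i.$$

Thus (11) and (7) yield

$$\tfrac12v_i^2\le n_i^TTn_i+13U_i+3\sum_{j\ne i}(b_j^Tn_i)^2|\omega_j|\sqrt{3v_j\zeta_i}.$$

Put $\Gamma_{ij}=(b_j^Tn_i)^2$ for $j\ne i$ and $\Gamma_{ii}=0$. Its row sums are at most 1. Its column sums are at most $2d_j$, by (8) for $D_+$ and $D_-$. Summing over these rows and using Lemma 5 and (17) gives $V\lesssim\beta+\sqrt{U\Delta}$.

Together with Lemma 6 and $U\le\beta$, this gives $\Delta\lesssim\beta+\sqrt{\beta\Delta}$, and hence $\Delta\lesssim\beta$. □

## APPENDIX C
## PROOF OF THEOREM 1

The case K = 0 is trivial. Let $K\ge1$ and let B be a second-order point. We show that Δ = 0.

*Case $N\ge CK$.* We may take $C\ge8$. Put $\tau=4K/N\le1/2$, $\ell_i=\Pi_{ii}$, and $J=\{i:\ell_i\le\tau\}$. Since $\sum_i\ell_i=K$, we have $|J|\ge3N/4$.

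We first show that the rows in J have small weights. For $i\in J$, apply (12) with

$$u=(D_++D_-)b_i,\qquad q=(I-\Pi)e_i/\sqrt{1-\ell_i}.$$

Here $u^TTu=u^TM_iu=\omega_iz_i$ and $q_i^2=1-\ell_i$. Also $Z_i=Z_i'\le\zeta_i$, because $\ell_i\le1/2$. By (7),

$$(2-3\ell_i)\,\omega_iz_i\le\frac{3}{1-\ell_i}\sum_{j\ne i}\Pi_{ij}^2|\omega_j|\sqrt{v_j\zeta_i}.$$

Put $\Gamma_{ij}=\Pi_{ij}^2$ for $i\in J$ and $j\ne i$, and zero otherwise. By (8), it satisfies the hypotheses of Lemma 5 with this τ. Moreover, $z_i\ge-2\ell_i^2\ge-1/2$ on J, so $\omega_i^2\le2\omega_iz_i$. Therefore

$$\sum_{i\in J}\omega_i^2\lesssim\tau^{1/4}\Delta. \tag{18}$$

Next, the vectors q supported on J with $\Pi q=0$ form a space of dimension at least $|J|-K\ge N/2$. Average (12), with $u=n_i$, over an orthonormal basis of this space. The average of each $q_j^2$ is at most 2/N, so (7) gives

$$n_i^TTn_i\ge-\frac6N\sqrt{v_i}\sum_{j\in J}|\omega_j|\sqrt{v_j}.$$

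By Cauchy–Schwarz and (18),

$$\beta\le\frac6{\sqrt N}\Big(\sum_{j\in J}\omega_j^2\Big)^{1/2}\sum_iv_i\le6\Big(\sum_{j\in J}\omega_j^2\Big)^{1/2}\sqrt V\lesssim\tau^{1/8}\Delta.$$

Lemma 7 now gives $\Delta\le C_0(4K/N)^{1/8}\Delta$ with an absolute constant $C_0$. Any $C>\max(8,4C_0^8)$ forces Δ = 0.

*Case $N>K(K+1)/2$.* Let $\bar b_j\in\mathbb R^K$ consist of the first K entries of $b_j$. By counting dimensions, there is a nonzero vector c with $\sum_jc_j\bar b_j\bar b_j^T=0$.

For small t, replacing each $\bar b_j$ by $\sqrt{1+tc_j}\,\bar b_j$ keeps the first K columns orthonormal. Gram–Schmidt orthonormalization of the other columns extends this to a smooth curve in O(N) through B. On it, $F=\sum_jh((1+tc_j)^2z_j)$. The second derivative at t = 0 is

$$\sum_jc_j^2\big(4z_j^2h''(z_j)+2\omega_jz_j\big).$$

This must be nonpositive, so $z_j=0$, and hence $M_j=0$, whenever $c_j\ne0$.

The vectors $\bar b_j$ with $c_j\ne0$ are linearly dependent, since independent vectors have independent outer products. There is therefore a unit vector q supported on these rows with $\Pi q=0$. Now (12) gives β = 0, and Lemma 7 gives Δ = 0.

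We have proved 1 ⇒ 4, and 3 ⇒ 2 ⇒ 1 is immediate. A global maximum exists by compactness and is thus separating. All separating matrices have the same value $\sum_kh(\kappa_k)$, so 4 ⇒ 3. □

## APPENDIX D
## PROOF OF THEOREM 2

In this appendix, implied constants may depend on ε. In particular, $|\omega_j|\lesssim|z_j|\le Z_j\lesssim1$, and h(z) is comparable to $z^2$ on the range of possible output kurtoses.

Put $g=N-K$. Suppose that no plane rotation through an angle at most ρ increases F at B. Then Appendices A and B apply, and we must show that Δ = 0.

Let $\mu_l$ be the sum of $p_{il}$ over the opposed entries of column l. Average (12), with $u=n_i$, over $q=Be_k$ for $k>K$. Summing over i gives

$$\beta\lesssim g^{-1}\sum_{l\le K}\mu_l^2.$$

Suppose that a column $l\le K$ has a large entry (i,l). If $v_i\ge|\kappa_l|/16$, then $\mu_l^2\le1\lesssim v_i^2$. Otherwise this entry is unopposed and $|z_i|\ge|\kappa_l|/8$, so $\mu_l^2\le(1-p_{il})^2\lesssim|m_{il}|(1-p_{il})^2$.

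Let n be the number of columns $l\le K$ without a large entry. Lemma 7 gives $\Delta\lesssim(\Delta+n)/g$. For large $C_\varepsilon$, it follows that $\Delta\lesssim n/g$. It remains to exclude $n\ge1$.

If $n\ge1$, one of these n columns, say k, satisfies $\sum_j|m_{jk}|p_{jk}\lesssim1/g$. At least n rows have no large entry in the first K columns. By (13), one of them, say i, satisfies $Z_i\lesssim g^{-1/2}$.

Rotate the plane spanned by $b_i$ and $e_k$ through an angle θ. Since $p_{ik}\le1/2$, each row $j\ne i$ changes by $b_{jk}u$, where u is a combination of $b_i$ and $e_k$ with bounded coefficients. By convexity of h, the change of $\sum_{j\ne i}h(z_j)$ is at least $\sum_{j\ne i}\omega_j(z_j(\theta)-z_j)$. Expanding the fourth powers, this equals

$$4u^TT(e_k-b_{ik}b_i)+O\Big(\sum_{j,l}|\omega_j\kappa_l|\big(p_{jl}p_{jk}u_l^2+p_{jk}^2u_l^4\big)\Big).$$

The first term is $O(g^{-1}+Z_i)$ by (9). The second is $O(g^{-1}+\sqrt{Z_i})$, by $u_l^2\lesssim p_{il}+\delta_{kl}$ and Cauchy–Schwarz. These rows therefore lose at most $O(g^{-1/4})$.

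The function $z_i(\theta)$ is a quartic form in $(\cos\theta,\sin\theta)$ and takes the value $\kappa_k$ at some angle. Interpolation at five equally spaced angles in $[-\rho,\rho]$ shows that $|z_i(\theta)|\gtrsim\rho^4$ at one of them. There $h(z_i(\theta))\gtrsim\rho^8$, whereas $h(z_i(0))\lesssim1/g$. Thus F increases if $g\ge C_\varepsilon\rho^{-32}$ with $C_\varepsilon$ large enough, a contradiction. □

## APPENDIX E
## PROOF OF THEOREM 3

Let H be the covariance matrix of $(y_iy_j)_{i\le j}$. The covariance matrix of $(s_is_j)_{i\le j}$ is diagonal, with entries $\kappa_i+2$ for $i=j$ and 1 otherwise. The linear map from the latter vector to the former has determinant $(\det B)^{N+1}$ [1, (16)]. Thus

$$\det H=|\det B|^{2(N+1)}\prod_k(\kappa_k+2).$$

Hadamard's inequality, the bound $\operatorname{Var}(y_iy_j)\le E((y_iy_j-\delta_{ij})^2)$, and $\log t\le t-1$ give

$$\log\det H\le\sum_i\log E\big((y_i^2-1)^2\big)+\sum_{i<j}\big(E(y_i^2y_j^2)-1\big).$$

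This is exactly $\Phi(W)\le\Phi(A^{-1})$. If B is orthogonal and separating, all fourth cross-cumulants of y vanish, and every step is an equality.

Conversely, equality forces $E(yy^T)=I$ and H to be diagonal. Then B is orthogonal, and the cumulant of $(y_i,y_i,y_j,y_l)$ vanishes unless $j=l=i$. In matrix form, $B\operatorname{diag}_k(\kappa_kb_{ik}^2)B^T=z_ie_ie_i^T$, that is,

$$\operatorname{diag}_k(\kappa_kb_{ik}^2)=z_ib_ib_i^T.$$

If $z_i\ne0$, then $b_i=\pm e_k$ for some $k\le K$. If $z_i=0$, then $b_i$ vanishes in the first K coordinates. Hence B is separating. □
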